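\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\SL}{SL(2,\mathbb R)}
\newcommand{\cW}{{\cal W}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\proof}[1]{\smallskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\Box$\medskip}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE SCALING LIMIT OF A CRITICAL ENSEMBLE\\ OF RANDOM MATRICES}

\vspace{1.0cm}
{\bf Abstract}
\end{center}

\noindent The critical unitary ensemble of Moshe, Neuberger and Shapiro is
shown to have a scaling limit at every coupling. After $N\to\infty$, energy
differences are multiplied by $L$ and distances in the preferred basis are
divided by $L$. The joint laws of smooth local traces then converge as
$L\to\infty$, in the mean over the energy and at a power rate. The limit
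depends on energy and coupling through a single parameter, and it is invariant
under all linear maps of determinant one of the energy--position plane. It is
also the double scaling limit of the two-matrix model with a squared
commutator. Averaged wave packets spread ballistically, with a heavy-tailed
limit law. At low density the limiting Wilson loops, averaged over a bounded
energy window, do not obey an area law.

\vspace{1.0cm}

The scaling theory of localization$^{[1]}$ regards a mobility edge as a fixed
point. When lengths and times are magnified together, a critical disordered
system should approach a limit which has forgotten the microscopic scale. For
the motion of wave packets this is the hypothesis of Chalker and
Daniell$^{[2]}$. It has been tested numerically and in perturbation theory,
notably on banded matrices whose entries fall off as the inverse of the
distance$^{[3,4]}$. We know of no construction of the limiting dynamics for
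such matrices at a fixed coupling.

Moshe, Neuberger and Shapiro$^{[5]}$ (MNS) obtained critical level statistics
from a $U(N)$ invariant ensemble in which the preferred basis is itself random,
and they suggested that it represents a new universality class. Its levels are
free fermions at finite temperature, whose asymptotics are now known
rigorously$^{[6,7]}$. Kravtsov and Muttalib$^{[8]}$ noted that in the preferred
basis the Hamiltonian is a critical banded matrix. The fermions, however, do
not describe motion in that basis. Recent rigorous work on power-law banded
matrices$^{[9]}$, and on the finite size crossover of short range
ones$^{[10]}$, takes the band width to infinity.

A similar question arose in gauge theory. Simulations$^{[11]}$ indicate that the
two dimensional Eguchi--Kawai model$^{[12]}$ has a double scaling limit beyond
the planar one. In the related noncommutative theory, perturbative calculations
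reduce the invariance under area preserving diffeomorphisms to its linear
subgroup$^{[13]}$. The Hermitian counterpart of these models is Hoppe's
two-matrix model$^{[14]}$.

Here we construct the scaling limit of the MNS ensemble and the double scaling
limit of Hoppe's model, and we show that they coincide. The main observation is
that a change of scale, which stretches energies and shrinks distances by the
same factor, preserves the commutator and is a product of shears. One shear is
an exact symmetry of the infinite system, because the basis is averaged over.
The other is a weak electric field, which cannot be detected in the region that
a particle has time to visit. Two successive scales therefore differ by a
summable error. No expansion in the coupling is used.

The MNS ensemble is the distribution
\begin{equation}
\exp\left(-\Tr H^2-b\,\|[U,H]\|^2\right)dH\,dU \label{mns}
\end{equation}
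of a Hermitian and a unitary $N\times N$ matrix. Throughout, $\|\cdot\|$ is the
Hilbert--Schmidt norm and $\langle\cdot\rangle$ is the ensemble average. Write
$U=e^{iY/\sqrt b}$, with the eigenvalues $y_j$ of $Y$ in $(-V/2,V/2]$ and
$V=2\pi\sqrt b$. We call the $y_j$ sites, and put $u_j=e^{iy_j/\sqrt b}$.
Given the sites, $H$ has independent centered Gaussian entries in the
eigenbasis of $Y$, with variances
\begin{equation}
S_{jk}=\frac{1}{2(1+b|u_j-u_k|^2)}\ . \label{var}
\end{equation}
The sites form Gaudin's gas$^{[15]}$, with weight
$\prod_{j<k}|u_j-u_k|^2S_{jk}$. The critical regime is
\begin{equation}
N\to\infty,\qquad N/\sqrt b\to A\in(0,\infty),\qquad z=e^A-1 . \label{crit}
\end{equation}
The density of sites is then $A/2\pi$, so the band width stays finite. The
density of levels per unit length tends$^{[5,7]}$ to $\rho(ze^{-E^2})$, where
\begin{equation}
\rho(\zeta)=\frac1{2\pi^2}\int_{-\infty}^\infty
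\frac{\zeta\,dk}{\zeta+e^{k^2}}\ . \label{dos}
\end{equation}

The two-matrix model is the distribution
\begin{equation}
\exp\left(-\Tr H^2-R^{-2}\Tr Y^2-\|[H,Y]\|^2\right)dH\,dY \label{hop}
\end{equation}
of two Hermitian matrices. Now $S_{jk}=1/[2(1+(y_j-y_k)^2)]$, and the sites
have weight $\prod_je^{-y_j^2/R^2}\prod_{j<k}(y_j-y_k)^2S_{jk}$. For this model
we put $V=R$ and take
\begin{equation}
N\to\infty,\qquad
\frac NR\to\frac1{2\pi}\int\log\left(1+ze^{-x^2}\right)dx,\qquad z\in(0,\infty).
\label{crit2}
\end{equation}

We probe both ensembles near an energy $E$ and a position $y$. A {\it word} is
a list of $m\ge4$ functions $f_k$ and directions $v_k=(t_k,s_k)\in\mathbb R^2$.
The first two and the last two functions are Schwartz functions. Each of the
others is a Schwartz function or $e^{ix}$. The pairs $(v_1,v_2)$ and
$(v_{m-1},v_m)$ must be bases of $\mathbb R^2$. The local trace of the word at
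scale $L\ge3$ is
\begin{equation}
O_L(E,y)=\Tr\prod_{k=1}^m f_k\Big(t_kL(H-E)+s_k\frac{Y-y}{L}\Big). \label{word}
\end{equation}
The simplest example is the local density of states, smoothed over an energy
$1/L$ and a length $L$. Longer words give correlations of eigenvectors at
several energies and positions. Fix finitely many words and a Lipschitz
function $\Psi$ of their traces with $\Psi(0)=0$, and set
\begin{equation}
F_{N,L}(E,y)=\big\langle\Psi\big(O_L(E,y)\big)\big\rangle .
\end{equation}

\head{Theorem 1.} {\it In the ensemble (\ref{mns}), under (\ref{crit}),
$V^{-1}\int F_{N,L}(E,y)\,dy$ converges in $L^1(dE)$ to a function $F^z_L(E)$.
There is a measurable function $\Phi$ on $(0,\infty)$, depending only on the
words and on $\Psi$, such that for every $z>0$
\begin{equation}
\int\left|F^z_L(E)-\Phi(ze^{-E^2})\right|dE\le CL^{-1/17}, \label{rate}
\end{equation}
with $C$ independent of $L$. Up to a null set, $\Phi$ is unchanged when all the
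directions are multiplied by the same matrix in $\SL$.}

\head{Theorem 2.} {\it In the model (\ref{hop}), under (\ref{crit2}), let $L$
depend on $N$ in any way such that $L\to\infty$ and $N/L\to\infty$. Then, with
the same function $\Phi$,}
\begin{equation}
\iint\left|F_{N,L}(E,Rx)-\Phi(ze^{-E^2-x^2})\right|dE\,dx\to0 .
\end{equation}

Bounded Lipschitz functions determine weak convergence, and the choice
$\Psi=|\cdot|$ gives tightness. Thus the local traces converge jointly in law
when they are observed at a uniformly chosen position and at an energy chosen
uniformly in a bounded interval. The limits form a line of fixed points,
labelled by $\zeta=ze^{-E^2}$.

The dynamics is contained in the Wilson loops. If $\gamma$ is a closed polygon
with sides $(t_k,s_k)$, put
\begin{equation}
W_L(\gamma)=\prod_k e^{i(t_kLH+s_kY/L)} .
\end{equation}
We shall deduce that there is an $\SL$ invariant function $\cW(\gamma;\zeta)$,
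with $|\cW|\le1$, such that in the ensemble (\ref{mns})
\begin{equation}
\limsup_{N\to\infty}\Big|\frac1V\big\langle\Tr\varphi(H)W_L(\gamma)\big\rangle
-\int\varphi(E)\,\rho(\zeta)\cW(\gamma;\zeta)\,dE\Big|\le CML^{-1/17}.
\label{loop}
\end{equation}
Here $\zeta=ze^{-E^2}$, $\varphi$ is bounded and Lipschitz, and $M\ge1$ bounds
the lengths of the sides. The constant depends on $\gamma$ only through the
number of sides. In the setting of Theorem 2,
$R^{-1}\langle\Tr W_L(\gamma)\rangle\to\iint\rho\,\cW\,dE\,dx$, with
$\zeta=ze^{-E^2-x^2}$.

For the rectangle with sides $(-t,0),(0,-s),(t,0),(0,s)$ one has
\begin{equation}
\Tr W_L=\sum_{j,k}\left|(e^{itLH})_{kj}\right|^2e^{is(y_j-y_k)/L}. \label{rect}
\end{equation}
By $\SL$ invariance the limit depends only on the area $a=ts$, and we denote it
by $\cW_a(\zeta)$. This is dynamical scaling. The averaged law of the velocity
of a particle released at a site is
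\begin{equation}
\mu_{N,L}=\frac1N\Big\langle\sum_{j,k}\left|(e^{iLH})_{kj}\right|^2
\delta_{(y_j-y_k)/L}\Big\rangle .
\end{equation}

\head{Theorem 3.} {\it Consider the ensemble (\ref{mns}) under (\ref{crit}),
and write $\zeta=ze^{-E^2}$.

(a) For every $z>0$ and every interval $J$ of positive length there are $c,C>0$
such that, for small $|a|$,
\begin{equation}
c|a|\le\int_J\rho(\zeta)\left(1-{\rm Re}\,\cW_a(\zeta)\right)dE
\le C|a|\log^2|a| .
\end{equation}

(b) For every $z>0$, as $N\to\infty$ and then $L\to\infty$, $\mu_{N,L}$
converges weakly to a probability law whose first absolute moment is infinite.

(c) If $z<1/100$, then}
\begin{equation}
\limsup_{|a|\to\infty}\ |a|^{100z}\int_{-2}^2|\cW_a(\zeta)|\,dE=\infty .
\end{equation}

A classical L\'evy flight with golden rule rates would give an area law,
$\cW_a=e^{-{\rm const}\,\rho|a|}$. By (a), small loops have this order of
magnitude up to logarithms. By (c), large loops do not when the density is low.

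We now give the proofs. They rest on a bound which says that, up to a
logarithm, the golden rule is an upper limit at all times. The shift of a
Gaussian diagonal entry into the complex plane is borrowed from work on the
density of states$^{[16]}$.

\head{Lemma 1.} {\it Let $H$ be Hermitian with independent Gaussian entries on
and above the diagonal. The diagonal entries have arbitrary real means and
variance $1/2$. The others are centered and circular, with variances $S_{jk}$.
Divide the indices into blocks, write $j\not\sim k$ for indices in different
blocks, and let $H^0$ be the block diagonal part of $H$. Then, with an absolute
constant $C$,}
\begin{equation}
\big\langle\|e^{itH}-e^{itH^0}\|^2\big\rangle
\le C|t|\log(2+|t|)\sum_{j\not\sim k}S_{jk}. \label{golden}
\end{equation}

\proof{Proof.} We may take $t>0$. The left side is $2\,{\rm Re}\,(D(0)-D(t))$,
where $D(t)=\langle\Tr e^{-itH^0}e^{itH}\rangle$. We have
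$D'(t)=i\sum_{j\not\sim k}\langle H_{jk}(e^{itH}e^{-itH^0})_{kj}\rangle$.
Gaussian integration by parts gives
\[
D'(t)=-\sum_{j\not\sim k}S_{jk}\langle Q_{jk}\rangle,\qquad
Q_{jk}=\int_0^t(e^{iuH})_{kk}\;e_j^\dagger e^{i(t-u)H}\xi\;du,\qquad
\xi=e^{-itH^0}e_j .
\]
The unit vector $\xi$ depends only on the block of $j$, and so not on $H_{kk}$.
Hence $Q_{jk}$ is an entire function of $H_{kk}$, bounded by $t$ in the upper
half plane. Move the contour of the $H_{kk}$ integral up by $i$. This
multiplies the modulus of the Gaussian density by $e$. It is therefore enough
to show that $|Q_{jk}|\le C\log(2+t)$ when $H$ is replaced by
$\tilde H=H+ie_ke_k^\dagger$.

Let $g(u)=(e^{iu\tilde H})_{kk}$ for $u\ge0$, so that $|g|\le1$. For
${\rm Im}\,\lambda<0$,
\[
\int_0^\infty g(u)e^{-iu\lambda}du=i\big((\tilde H-\lambda)^{-1}\big)_{kk}.
\]
By the Schur complement formula, the reciprocal of this resolvent entry has
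imaginary part at least $1$. The integral is thus bounded by $1$ in modulus.
Let $\theta$ be the trapezoid equal to $1$ on $[-t,t]$ and to $0$ outside
$[-t-1,t+1]$. Its Fourier transform is bounded by
$C\min(1+t,|\omega|^{-1},\omega^{-2})$, so it has $L^1$ norm at most
$C\log(2+t)$. Insert $\theta$ in the last integral, expand it in plane waves,
and let $\lambda$ tend to the real axis. Passing from $\theta$ to a sharp
cutoff at $t$ costs at most $1$. It follows that
\[
h(\lambda)=\int_0^tg(u)e^{i(t-u)\lambda}du
\]
satisfies $|h|\le C\log(2+t)$ on the real axis. Since $h$ is analytic and
vanishes at infinity in the closed upper half plane, the bound holds there too.
Von Neumann's inequality$^{[17]}$, applied to the Cayley transform, bounds the
operator norm of $h(\tilde H)$ by this supremum whenever
${\rm Im}\,\tilde H\ge0$. Finally, the shifted $Q_{jk}$ equals
$e_j^\dagger h(\tilde H)\xi$. \done

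Next we collect what is needed about the sites. Let $\Pi_z$ be the stationary
determinantal process with kernel
\begin{equation}
K_z(y,y')=\frac1{2\pi}\int_0^\infty\frac{z\,e^{ip(y-y')}}{z+e^p}\,dp .
\label{kern}
\end{equation}

\head{Lemma 2.} {\it For large $N$, the $n$-point correlation function of the
sites is at most $C^n$ in the ensemble (\ref{mns}), and at most
$C^n\prod_ie^{-y_i^2/R^2}$ in (\ref{hop}). The constant depends only on an
upper bound for $z$. The sites in a window of fixed length converge in total
variation to those of $\Pi_z$ in the first case, and to those of
$\Pi_{ze^{-x^2}}$, for a window placed at $Rx$, in the second.}

\proof{Proof.} By Cauchy's determinant, both weights are proportional to
$\det{\cal L}(y_j,y_k)$, with the positive kernels
\begin{equation}
{\cal L}(y,y')=\frac zV\sum_{n\ge0}q^ne^{in(y-y')/\sqrt b},\qquad
{\cal L}(y,y')=\frac{z\,e^{-(y^2+y'^2)/2R^2}}{2\pi\,(1-i(y-y'))} \label{ell}
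\end{equation}
respectively. Here $b=q/(1-q)^2$ with $0<q<1$, and in both cases
${\cal L}\le z$ as an operator. If $N$ is allowed to fluctuate, the sites are
determinantal with kernel $K={\cal L}(1+{\cal L})^{-1}$. In the first case $K$
is a Riemann sum for (\ref{kern}). In the second, ${\cal L}$ translated by $Rx$
converges strongly, and its columns converge in $L^2$. The formula
$K={\cal L}-{\cal L}(1+{\cal L})^{-1}{\cal L}$ then gives pointwise convergence
to $K_{ze^{-x^2}}$. Hadamard's inequality bounds the correlation functions by
$\prod_i{\cal L}(y_i,y_i)$.

To fix $N$, adjust the fugacity so that $\Tr K=N$. The adjusted value tends to
$z$, because the limit of $\Tr K/V$ is strictly increasing in the fugacity. We
use two standard facts$^{[18]}$. The number of points is a sum of independent
Bernoulli variables, with variance $\sigma^2=\Tr K(1-K)\ge cN$. Given $n$
points, the remaining ones are determinantal, with a kernel $0\le K'\le K$ such
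that $K-K'$ has rank at most $n$. The mean and the variance of their number
therefore differ from $N$ and $\sigma^2$ by at most $n$.

Conditioning on $N$ points multiplies the $n$-point function by the ratio of
the probability of $N-n$ points under $K'$ to that of $N$ points under $K$. The
local limit theorem holds uniformly for Bernoulli sums as their variance tends
to infinity$^{[19]}$. So the ratio tends to $1$ for fixed $n$, is bounded for
$n\le\sigma^2/2$, and is at most $C\sigma\le C'\sqrt n$ otherwise. This proves
the bounds and the pointwise convergence of the correlation functions. By
inclusion--exclusion and dominated convergence, the probability densities of
the configurations in a window converge in $L^1$. \done

Cut the line into blocks $I=[y_I,y_I+\ell)$, where $3\le\ell\le V$, using a
grid with a uniformly random offset. Averages will include this offset. Two
sites are separated with probability $\min(1,|y_j-y_k|/\ell)$, so Lemma 2 gives
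\begin{equation}
\big\langle\|H-H^0\|^2\big\rangle=\Big\langle\sum_{j\not\sim k}S_{jk}\Big\rangle
\le CV\frac{\log\ell}{\ell}\ . \label{cutsum}
\end{equation}
On the circle, the pairs which straddle the ends $\pm V/2$ contribute
$O(\log V)$, and this is covered by the right side. A multiple of $Y$ changes
only the means of the diagonal entries. Lemma 1 thus gives, for all real $t,s$,
\begin{equation}
\big\langle\|e^{i(tH+sY)}-e^{i(tH^0+sY)}\|^2\big\rangle
\le CV\,|t|\log(2+|t|)\,\frac{\log\ell}{\ell}\ . \label{cut}
\end{equation}

From now on constants may depend on $\Psi$, on the functions $f_k$, on an upper
bound for $z$, and on a compact set of bases containing $(v_1,v_2)$ and
$(v_{m-1},v_m)$. The other directions have length at most $M\ge1$, and we
display the dependence on $M$. Let $O^\loc(E,y)$ be the trace (\ref{word})
computed with $H^0$ and restricted to the blocks with $|y_I-y|\le r$. Let
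$N(y)$ be the number of sites in these blocks.

\head{Lemma 3.} {\it In both ensembles, if $L\le\ell\le r$, then}
\begin{gather}
\Big\langle\iint|O_L-O^\loc|\,dE\,dy\Big\rangle
\le CV\left[M(L/\ell)^{1/2}\log\ell+(\ell/r)^2\right], \label{local}\\
\int|O^\loc(E,y)|\,dE\le CN(y)/L . \label{sure}
\end{gather}

\proof{Proof.} Write the factors of the word as $B_k=f_k(Z_k-x_k)$, with
$Z_k=t_kLH+s_kY/L$ and $x_k=t_kLE+s_ky/L$. Both $(x_1,x_2)$ and $(x_{m-1},x_m)$
are coordinates on the $(E,y)$ plane, with Jacobians independent of $L$. For
Hermitian $Z$ and any matrix $B$, the spectral theorem gives
\begin{equation}
\int\|f(Z-x)B\|^2dx=\int\|Bf(Z-x)\|^2dx=\|B\|^2\int|f|^2 . \label{res}
\end{equation}
Consequently, for $B$ independent of $(E,y)$,
\begin{equation}
\iint\left(\|B_1B_2B\|^2+\|B_1BB_2\|^2\right)dE\,dy\le C\|B\|^2 , \label{res2}
\end{equation}
whichever of $H$ and $H^0$ is used in each factor. The last two factors obey
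the mirror image of this bound.

Replace $H$ by $H^0$ in one factor at a time, and put
$\Delta_k(u)=e^{iuZ_k}-e^{iuZ_k^0}$. Suppose $k\le m-2$. Apply the Schwarz
inequality to the trace and to the integral, splitting off $B_{m-1}B_m$, which
contributes $C\sqrt N$. If $k$ is $1$ or $2$, then (\ref{res}) and Plancherel's
theorem bound the remaining part by
$C(\int|\hat f_k(u)|^2\|\Delta_k(u)\|^2du)^{1/2}$. If $k\ge3$, expand
$f_3,\dots,f_k$ in plane waves. These depend on $(E,y)$ only through scalar
phases, so (\ref{res2}) and Minkowski's inequality bound the remaining part by
$C\int\|\Delta_k(u)\|\,|\hat f_k|(du)$. The last two factors are treated like
the first two. Averaging and using (\ref{cut}) gives the first term of
(\ref{local}).

The trace is now a sum of block traces $O_I$, and
$|O_I|\le C\|B_1B_2\|\,\|B_{m-1}B_m\|$ with the norms taken in the block. Write
$(0,1)=c_1v_1+c_2v_2$, so that $(Y-y)/L=c_1(Z_1-x_1)+c_2(Z_2-x_2)$. Then
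\[
\frac{y_I-y}{L}B_1B_2=c_1(Z_1-x_1)B_1B_2+c_2B_1B_2(Z_2-x_2)
-B_1\frac{Y-y_I}{L}B_2 .
\]
The functions $xf_k(x)$ are square integrable, and $0\le Y-y_I\le\ell$ in the
block. If the block has $N_I$ sites, (\ref{res2}) gives
$\iint(y-y_I)^2\|B_1B_2\|^2\le C\ell^2N_I$, and likewise for the last two
factors. The integral of $|O_I|$ over $|y-y_I|>r$ is therefore at most
$C(\ell/r)^2N_I$. Summing over blocks proves (\ref{local}).

For (\ref{sure}), one of $|t_1|,|t_2|$ is bounded below, say $|t_k|$. Then
$|O^\loc|\le C\Tr|B_k|$, and
$\int\Tr|B_k|\,dE=N(y)(L|t_k|)^{-1}\int|f_k|$. \done

We write $F[g]$ for the function obtained from $F$ when all directions are
multiplied by the matrix $g$. The two shears are
\[
S(c):(t,s)\mapsto(t,s+ct),\qquad T(c):(t,s)\mapsto(t+cs,s).
\]
The first of them is the weak electric field.

\head{Lemma 4.} {\it In both ensembles, for $|c|\le1$ and $3\le L\le\sqrt V$,}
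\begin{equation}
\frac1V\iint\big|F_{N,L}[S(c)]-F_{N,L}\big|\,dE\,dy\le CML^{-1/17}.
\label{shear}
\end{equation}

\proof{Proof.} Take $\ell=L^{9/8}$ and $r=L^{7/6}$. By (\ref{local}), we may
replace the original and the sheared traces by their localized versions, at a
cost $C(ML^{-1/16}\log L+L^{-1/12})$.

Fix $y$, the sites and the grid. Shearing the directions amounts to replacing
$H$ by $H+c(Y-y)/L^2$. In the blocks which are kept, this moves the means of
$N(y)$ independent diagonal entries by at most $2r/L^2$ each. Their joint law
changes by at most $CrL^{-2}N(y)^{1/2}$ in total variation. By (\ref{sure}),
the conditional average of $\Psi(O^\loc)$ changes by at most
$CrL^{-3}N(y)^{3/2}$ in $L^1(dE)$. Lemma 2 gives
$\int\langle N(y)^n\rangle dy\le CVr^n$ for $n=1,2$, and hence for $n=3/2$. The
cost of this step is thus $Cr^{5/2}L^{-3}=CL^{-1/12}$. \done

The elementary bound $\|e^{itH}-e^{itH^0}\|\le|t|\,\|H-H^0\|$ would require
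blocks longer than $L^2$, on which the field is easily detected. This is why
Lemma 1 is needed.

\head{Lemma 5.} {\it Fix $L$. There are functions $F_L^z\in L^1(dE)$, depending
continuously on $z$, such that $V^{-1}\int F_{N,L}\,dy\to F^z_L$ in $L^1(dE)$
for (\ref{mns}), and $F_{N,L}(E,Rx)\to F_L^{ze^{-x^2}}(E)$ in $L^1(dE\,dx)$ for
(\ref{hop}). This remains true if the directions depend on $N$ and converge to
the given ones.}

\proof{Proof.} Fix $\ell$, put $r=\ell^2$, and consider first the localized
traces. They depend only on the grid, on the sites within $2r$ of $y$, and on
the entries of $H$ between those sites. By Lemma 2 and the convergence of the
variances, the law of these data converges in total variation. For a fixed
finite configuration, $\Psi(O^\loc(\cdot,y))\in L^1(dE)$ is continuous in the
directions. Its norm is at most $CN(y)$, which has a bounded second moment.
Hence $\langle\Psi(O^\loc(\cdot,y))\rangle$ converges in $L^1(dE)$ to the
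corresponding average over $\Pi_z$, or over $\Pi_{ze^{-x^2}}$. The same
argument shows that this limit is continuous in $z$.

On the circle the average is the same for all interior $y$ farther than $2r$
from the ends, and the remaining $y$ contribute $o(V)$. In the two-matrix model
$\langle N(Rx)\rangle\le C_re^{-x^2/2}$, so we may integrate over $x$. Both
statements therefore hold for the localized traces. By (\ref{local}), the error
made in localizing tends to zero as $\ell\to\infty$, uniformly for large $N$
and bounded $z$. The limits are thus Cauchy in $\ell$, and the lemma follows.
\done

\proof{Proof of Theorems 1 and 2.} The weight (\ref{hop}) is invariant under
rotations of the pair $(H,Y/R)$. The argument of $f_k$ in (\ref{word}), at
$y=Rx$, is the scalar product of $(Lt_k,Rs_k/L)$ with $(H-E,Y/R-x)$. Regard
$F_{N,L}$ as a function of $(E,x)$, and let $\Omega_\alpha$ be the clockwise
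rotation by $\alpha$. We obtain the exact identity
\begin{equation}
F_{N,L}[g_\alpha]\circ\Omega_\alpha=F_{N,L},\qquad
g_\alpha=\begin{pmatrix}\cos\alpha&(R/L^2)\sin\alpha\\
-(L^2/R)\sin\alpha&\cos\alpha\end{pmatrix}. \label{rot}
\end{equation}
We use it in three ways.

First, fix $L$ and $c$, take $\alpha=cL^2/R$, and let $N\to\infty$. Then
$g_\alpha\to T(c)$, while $\Omega_\alpha$ tends to the identity. Lemma 5 gives
$F_L^{ze^{-x^2}}[T(c)]=F_L^{ze^{-x^2}}$ for almost every $x$. By continuity,
\begin{equation}
F^z_L[T(c)]=F^z_L\qquad\text{for all }z,\ L,\ c . \label{exact}
\end{equation}
Every matrix in a compact subset of $\SL$ is a product of a bounded number of
shears $S(c)$ and $T(c)$ with $|c|\le1$. Thus (\ref{shear}) and (\ref{exact})
imply
\begin{equation}
\int\big|F^z_L[g]-F^z_L\big|\,dE\le CML^{-1/17} \label{group}
\end{equation}
uniformly for $g$ in compact sets. For $g={\rm diag}(\lambda,1/\lambda)$ one has
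$F^z_L[g]=F^z_{\lambda L}$. Taking $1\le\lambda\le2$ and summing over dyadic
scales, we find a limit $F^z_\infty$ with
\begin{equation}
\int\big|F^z_L-F^z_\infty\big|\,dE\le CML^{-1/17}. \label{cauchy}
\end{equation}
This limit is $\SL$ invariant by (\ref{group}). It is continuous in $z$, since
the convergence is uniform for bounded $z$.

Second, keep $N$ finite, let $3\le L\le\sqrt R$, and choose $\sin\alpha=L^2/R$.
With $d=\cos\alpha$, multiplication of matrices shows that
\[
g_\alpha=S(d)\begin{pmatrix}0&1\\-1&0\end{pmatrix}S(d),\qquad
T(-c)=S(d)\,g_\alpha^{-1}S(c)\,g_\alpha\,S(-d).
\]
Apply (\ref{shear}) three times and (\ref{rot}) twice. The two rotations of the
$(E,x)$ plane preserve the $L^1$ norm and cancel each other. Hence $T(c)$ also
satisfies (\ref{shear}) in the two-matrix model. So (\ref{group}) holds for
$F_{N,L}$ in $L^1(dE\,dx)$, and summing over scales gives
\begin{equation}
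\iint\big|F_{N,L}-F_{N,L_0}\big|\,dE\,dx\le CML_0^{-1/17},\qquad
3\le L_0\le L\le\sqrt R . \label{cauchy2}
\end{equation}
By Lemma 5 and (\ref{cauchy2}), the functions $F_{L_0}^{ze^{-x^2}}(E)$ are
Cauchy in $L^1(dE\,dx)$ as $L_0\to\infty$. By (\ref{cauchy}), their limit is
$G(E,x)=F_\infty^{ze^{-x^2}}(E)$. Letting $N\to\infty$ and then $L_0\to\infty$
in (\ref{cauchy2}) shows that $F_{N,L}\to G$ whenever $L\to\infty$ with
$L\le\sqrt R$.

Third, take $L=\sqrt R$ and any fixed $\alpha$. Now $g_\alpha$ is a fixed
element of $\SL$, which does not affect the limit. Equation (\ref{rot}) becomes
$G\circ\Omega_\alpha=G$. Hence $G$ agrees almost everywhere with a radial
function, which we write as $\Phi(ze^{-E^2-x^2})$. In other words,
$F_\infty^{z'}(E)=\Phi(z'e^{-E^2})$ for almost every $z'<z$. The left side is
continuous in $z'$ in $L^1(dE)$. The right side is continuous in $z'$ for local
convergence in measure, because changing $z'$ translates the variable $E^2$.
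The equality therefore holds for every $z'\le z$. In particular, the functions
$\Phi$ obtained from different $z$ agree where both are defined. With
(\ref{cauchy}), this proves Theorem 1.

It also proves Theorem 2 for $L\le\sqrt R$. For $L>\sqrt R$, equation
(\ref{rot}) with $\alpha=\pi/2$ replaces the scale $L$ by $R/L$ and each
direction $(t,s)$ by $(s,-t)$. The limit is invariant under this change and
under $\Omega_{\pi/2}$, which completes the proof. \done

To obtain (\ref{loop}), choose a real Schwartz function $f$ with $\int f^2=1$,
take $\Psi$ to be the identity, and use the word
\[
O_L(E,y)=\Tr\ f\Big(\frac{Y-y}L\Big)f\big(L(H-E)\big)\,W_L(\gamma)\,
f\big(L(H-E)\big)f\Big(\frac{Y-y}L\Big).
\]
The phases containing $E$ and $y$ cancel in the middle factors because $\gamma$
is closed. We have $\int O_L\,dy=L\Tr f(L(H-E))^2W_L(\gamma)$. Integration
against $\varphi(E)$ gives $\Tr\varphi(H)W_L(\gamma)+O(N/L)$, with no error if
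$\varphi=1$. Define $\cW=\Phi/\rho$. Then (\ref{loop}) follows from
(\ref{cauchy}), and the statement for the two-matrix model follows from
Theorem 2. The bound $|\cW|\le1$ follows from
$|\Tr\varphi(H)W_L|\le\Tr|\varphi|(H)$.

The power rate lets us study the limit at a finite scale $L$, chosen as a power
of the area. This is how Theorem 3 is proved. We shall use that a Lipschitz
function $\chi$ satisfies $\|\chi(H)-\chi(H')\|\le C\|H-H'\|$ for Hermitian
matrices.

\proof{Proof of Theorem 3, (a) and (b).} The sign of $a$ plays no role, so let
$a>0$ be small. Use the rectangle with $t=1$ and $s=a$, and take $L=a^{-20}$.
The error in (\ref{loop}) is then $o(a)$. In all that follows, $N\to\infty$
first.

The matrix $e^{iLH^0}$ does not connect sites more than $\ell$ apart. Taking
$\ell=uL$ in (\ref{cut}), we get, for any $L\ge3$,
\begin{equation}
\mu_{N,L}(|v|>u)\le Cu^{-1}\log L\,\log(uL),\qquad u\ge1 . \label{tail}
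\end{equation}
For our choice of $L$, therefore,
\[
\int(1-\cos av)\,d\mu_{N,L}(v)\le a^2+a^2\int_1^{2/a}u\,\mu_{N,L}(|v|>u)\,du
\le Ca\log^2a .
\]
By (\ref{rect}) this is the upper bound for $J=\mathbb R$. It holds for every
$J$ because the integrand in (a) is nonnegative.

For the lower bound, choose a Lipschitz function $0\le\chi\le1_J$ which equals
$1$ on a bounded interval $J'$. Put $\kappa=a/L$. Then
\begin{equation}
{\rm Re}\Tr\chi(H)^2(1-W_L)
=\tfrac12\big\|[e^{iLH},e^{i\kappa Y}]\,\chi(H)\big\|^2 , \label{comm}
\end{equation}
and we must bound the average of this quantity below by $cVa$. Let
$n_0=\lfloor a^{-3/4}\rfloor$, and use blocks of length $\ell=L/(an_0)$, so that
$\kappa\ell=1/n_0$. Replace $\chi(H)$ by $\chi(H^0)$, and replace $Y$ by the
constant $y_I$ in each block. By (\ref{cutsum}), this changes the root mean
square of the norm in (\ref{comm}) by $O(a^{3/4}\sqrt V)=o(\sqrt{aV})$. The
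squared norm is now at least
\begin{equation}
\sum_{\psi,\psi'}\big|\psi'^\dagger e^{iLH}\psi\big|^2\,
\big|e^{i\kappa y_I}-e^{i\kappa y_{I'}}\big|^2 . \label{pairs}
\end{equation}
Here $\psi,\psi'$ run over the normalized eigenvectors of $H^0$ with energies in
$J'$, and $I,I'$ are their blocks.

Let $\langle\cdot\rangle_0$ be the average at fixed sites, grid and $H^0$. Call
an eigenvector $\psi$ of energy $E$ {\it good} if
\[
\frac1L\int_0^L\big\langle\|e^{iuH}\psi-e^{iuE}\psi\|\big\rangle_0\,du
\le\frac18 .
\]
By (\ref{cut}), the mean number of eigenvectors which are not good is
$O(Va^{1/4}\log^2a)$. Suppose that $\psi$ and $\psi'$ are good, that their
energies differ by at most $1/L$, and that they lie in different blocks of a
group of $n_0$ consecutive blocks. Put
$\eta=\sum_{k,j}\overline{\psi'_k}H_{kj}\psi_j/S_{kj}$. By (\ref{var}),
$\langle|\eta|^2\rangle_0\le4(n_0\ell)^2=4L^2/a^2$. Gaussian integration by
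parts gives
\[
\big\langle\bar\eta\;\psi'^\dagger e^{iLH}\psi\big\rangle_0
=i\int_0^L\big\langle(\psi'^\dagger e^{i(L-u)H}\psi')\,
(\psi^\dagger e^{iuH}\psi)\big\rangle_0\,du .
\]
The modulus of the right side is at least $L(2\sin\frac12-\frac14)\ge L/2$. By
the Schwarz inequality,
\begin{equation}
\big\langle|\psi'^\dagger e^{iLH}\psi|^2\big\rangle_0\ge a^2/16 . \label{pair}
\end{equation}

It remains to count such pairs. Cover the middle half of $J'$ by disjoint
windows of length $1/L$. Since $\rho>0$, equations (\ref{dos}) and
(\ref{cutsum}) show that these windows contain on average at least $c_0V$ good
eigenvectors. We use the estimates of Wegner and Minami$^{[20]}$: if an
$n\times n$ Hermitian matrix has fixed off-diagonal entries and independent
diagonal entries of bounded density, the number $\nu$ of its eigenvalues in an
interval of length $\delta$ satisfies $\langle\nu\rangle\le Cn\delta$ and
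$\langle\nu(\nu-1)\rangle\le C(n\delta)^2$. With Lemma 2, this gives
$\langle\nu^2\rangle\le C(\ell/L)^2$ for each block and window. Discard the
eigenvectors of a block in a window whenever $\nu>C_1\ell/L$. On average at
most $CV/C_1$ are lost, so at least $c_0V/2$ remain if $C_1$ is large.

Divide the blocks into groups of $n_0$, and call a group together with a window
a cell. There are at most $CVa$ cells, and each holds at most $C_1/a$ remaining
eigenvectors. So on average at least $cVa$ cells hold at least $c/a$ of them. A
single block supplies at most $C_1/(an_0)$ eigenvectors to a cell. Each of these
cells therefore contains at least $c'/a^2$ pairs whose blocks are at least
$c'n_0$ apart. For those pairs $c'\le\kappa|y_I-y_{I'}|\le1$, and (\ref{pair})
applies. The average of (\ref{pairs}) is thus at least $c''Va$. This proves (a).

By (\ref{rect}) and Theorem 1, the characteristic function of $\mu_{N,L}$
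converges, in the stated order, to $(2\pi/A)\int\rho\,\cW_a\,dE$. For the first
limit tightness follows from (\ref{tail}). For the second, the limit function is
continuous at $a=0$ by (a), and L\'evy's continuity theorem applies. A finite
first moment would make one minus its real part $o(|a|)$, contrary to (a). This
proves (b). \done

For part (c) we need to know that eigenvectors have small entropy at low
density. A connection between this entropy and level statistics was conjectured
by Bogomolny and Giraud$^{[21]}$. The bound used here comes from Aleksandrov's
averaging over a phase$^{[22]}$.

\proof{Proof of Theorem 3(c).} We use the grand canonical version of
(\ref{mns}), defined by the first kernel in (\ref{ell}), at a large finite $b$.
Its sites are determinantal, with occupation numbers $\nu_n=zq^n/(1+zq^n)$ for
the Fourier modes $n\ge0$. The bounds (\ref{cutsum}) and (\ref{cut}) hold for it
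as before. Let $\psi_\alpha$ be the eigenvectors of $H$, and put
$P_{\alpha j}=|\psi_\alpha(j)|^2$.

Fix $\alpha$, and let $\pi_\alpha$ be the characteristic polynomial of the
compression of $U$ to $\psi_\alpha^\perp$. Cramer's rule for
$\psi_\alpha^\dagger(u-U)^{-1}\psi_\alpha$ gives
\[
P_{\alpha j}=\frac{|\pi_\alpha(u_j)|}{\prod_{k\ne j}|u_j-u_k|}\ .
\]
The change $U\to U(1+(\omega-1)\psi_\alpha\psi_\alpha^\dagger)$, with
$|\omega|=1$, preserves both (\ref{mns}) and $\pi_\alpha$. After this change,
$\psi_\alpha^\dagger U^n\psi_\alpha$ is a polynomial in $\omega$ without constant
term for every $n\ge1$. The average of $\sum_jP_{\alpha j}\delta_{u_j}$ over
$\omega$ is therefore the uniform measure on the circle. By Jensen's formula,
$\log|\pi_\alpha|$ has mean zero on the circle, since $\pi_\alpha$ is monic with
its zeros in the closed disc. Summing over $\alpha$ and using
$\sum_\alpha P_{\alpha j}=1$, we get
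\begin{equation}
\Big\langle-\sum_{\alpha,j}P_{\alpha j}\log P_{\alpha j}\Big\rangle
=\Big\langle\sum_{j\ne k}\log|u_j-u_k|\Big\rangle
=\sum_{n<n'}\frac{\nu_n\nu_{n'}}{n'-n}
\le z\langle N\rangle\log(1+\sqrt b). \label{ent}
\end{equation}
The second equality uses the determinantal two-point function and the Fourier
series of $\log|1-e^{i\theta}|$. The inequality uses $\nu_{n'}\le zq^{n'-n}$ and
$(1-q)^{-1}\le1+\sqrt b$.

Let $M$ be large, and take $L=M^{34}$, $\ell=M^{37}$ and $\sqrt b=M^{76}$. Let
$\varphi$ be bounded and Lipschitz. Let $W_L$ be the loop around the rectangle
with sides $t$ and $Ms$, where $|t|,|s|\le1$. We claim that in this finite
system
\begin{equation}
\frac1V\big\langle\Tr\varphi(H)W_L\big\rangle
=\int\varphi\,\rho\,\cW_{Mst}\,dE+O(1/M). \label{finite}
\end{equation}
By (\ref{loop}), this formula holds for the canonical ensemble as
$N\to\infty$. In either ensemble, cutting into blocks costs $O(1/M)$ by
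(\ref{cutsum}) and (\ref{cut}). So it is enough to compare one block of the
finite system with one block of $\Pi_z$.

On $[0,\ell]$, the operator with kernel $e^{ip(y-y')}$ has trace norm $\ell$, and
its derivative in $p$ has trace norm at most $2\ell^2$. The kernel $K$ of the
finite system is a Riemann sum for (\ref{kern}) with step $1/\sqrt b$, and
$-\sqrt b\log q=1+O(1/b)$. Hence $K-K_z$ has trace norm
$O(\ell^2/\sqrt b)=O(M^{-2})$ on the block. Determinantal processes with trace
class kernels $0\le K\le K'<1$ can be coupled so that the first is contained in
the second$^{[23]}$. They then differ with probability at most $\Tr(K'-K)$. Both
of our kernels are less than $1/2$, so we may compare each with
$K+(K_z-K)_+$. The two laws of the sites are thus within $O(M^{-2})$ in total
variation. The block trace is at most $CN_I$, and
$\langle N_I^2\rangle\le C\ell^2$, so this costs $O(1/M)$ per unit length.
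Finally, the variances of the entries agree up to a factor $1+O(\ell^2/b)$.
Rescaling the entries costs $O(L\ell^2/b)$, which is smaller still. This proves
(\ref{finite}).

By (\ref{dos}), $\rho(\zeta)/\zeta$ varies by at most a factor $1+z$ on
$(0,z]$. The interval $[-1,1]$ therefore carries a fraction at least
${\rm erf}(1)/(1+z)>0.8$ of the limiting density of levels. By (\ref{finite})
with $s=0$, it contains on average at least $0.8\langle N\rangle$ levels of the
finite system when $M$ is large. All terms on the left of (\ref{ent}) are
nonnegative. Restrict them to these levels and apply Jensen's inequality with
the weights $P_{\alpha j}$. This gives
\begin{equation}
\Big\langle\sum_{|E_\alpha|\le1}\sum_jP_{\alpha j}^2\Big\rangle
\ge0.8\langle N\rangle(1+\sqrt b)^{-z/0.8}\ge cVM^{-95z}. \label{ipr}
\end{equation}

Now take $\varphi=\chi^2$, where $\chi$ is Lipschitz and
$1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put $\kappa=Ms/L$. We have
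\[
\big\langle\|[\chi(H),e^{i\kappa Y}]\|^2\big\rangle
\le C\big\langle\|[H,e^{i\kappa Y}]\|^2\big\rangle\le C(V|\kappa|+\log V).
\]
Up to $O(1/M)$, the left side of (\ref{finite}) therefore equals
\[
\frac1V\Big\langle\sum_{j,k}\big|(e^{itLH}\chi(H))_{kj}\big|^2
e^{i\kappa(y_j-y_k)}\Big\rangle .
\]
Integrate over $s$ and $t$ with the weight $(1-|s|)(1-|t|)$, each factor of
which has a nonnegative Fourier transform. After the $s$ integration we may drop
the terms with $j\ne k$. After the $t$ integration we may drop the terms which
involve two different levels. What remains is at least (\ref{ipr}) divided by
$V$. Thus
\[
\int_{-1}^1\!\int_{-1}^1(1-|s|)(1-|t|)\int_{-2}^2\rho\,|\cW_{Mst}|\,dE\,ds\,dt
\ \ge\ cM^{-95z}-C/M .
\]
If (c) failed, the left side would be $O(M^{-100z})$, because $|st|^{-100z}$ is
integrable. This is impossible for $95z<100z<1$. \done

Some limits of these results should be stated. The function $\Phi$ is
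constructed but not evaluated, and it is determined only for almost every
$\zeta$. The numerical exponents have not been optimized. We expect the area law
to fail at every density, but we have proved this only for $z<1/100$. Lemmas 1,
3 and 4 use only the Gaussian entries and bounds on the density of sites. The
second shear, on the other hand, needs the invariant average over the basis. We
therefore prove no scaling limit for equally spaced sites, and the suggestion of
MNS that such models may flow to invariant fixed points is not settled here. Nor
do we treat the Eguchi--Kawai model with two unitary matrices.

In summary, the critical unitary MNS ensemble has a scaling limit at every
coupling, in the mean over the energy and with $N\to\infty$ taken first. The
limit describes eigenvectors and dynamics, and it depends on the one parameter
$\zeta$. Scale invariance is part of an $\SL$ symmetry which mixes energy with
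position. The same limit governs the two-matrix model with a squared commutator
on all intermediate scales.

\bigskip
\noindent{\bf References}
\begin{enumerate}
\item E. Abrahams, P.W. Anderson, D.C. Licciardello, T.V. Ramakrishnan,
Phys.\ Rev.\ Lett.\ {\bf 42}, 673 (1979).\\
F. Evers, A.D. Mirlin, Rev.\ Mod.\ Phys.\ {\bf 80}, 1355 (2008).
\item J.T. Chalker, G.J. Daniell, Phys.\ Rev.\ Lett.\ {\bf 61}, 593 (1988).\\
J.T. Chalker, Physica {\bf A167}, 253 (1990).
\item A.D. Mirlin, Y.V. Fyodorov, F.-M. Dittes, J. Quezada, T.H. Seligman,
Phys.\ Rev.\ {\bf E54}, 3221 (1996).
\item V.E. Kravtsov, A. Ossipov, O.M. Yevtushenko, E. Cuevas,
Phys.\ Rev.\ {\bf B82}, 161102(R) (2010).\\
V.E. Kravtsov, O.M. Yevtushenko, P. Snajberk, E. Cuevas,
Phys.\ Rev.\ {\bf E86}, 021136 (2012).
\item M. Moshe, H. Neuberger, B. Shapiro, Phys.\ Rev.\ Lett.\ {\bf 73}, 1497
(1994).
\item K. Johansson, Probab.\ Theory Relat.\ Fields {\bf 138}, 75 (2007).
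\item K. Liechty, D. Wang, Ann.\ Inst.\ H. Poincar\'e Probab.\ Statist.\
{\bf 56}, 1072 (2020); arXiv:1706.06653, Theorem 3 and Eq.~(37).
\item V.E. Kravtsov, K.A. Muttalib, Phys.\ Rev.\ Lett.\ {\bf 79}, 1913 (1997).
\item J. Fan, F. Yang, J. Yin, ``Localization lengths of power-law random band
matrices'', arXiv:2604.12248.
\item P. Ghosal, G. Remy, ``Quantum unique ergodicity and the critical crossover
for 1-d Gaussian band matrices'', arXiv:2611.15085.
\item T. Nakajima, J. Nishimura, Nucl.\ Phys.\ {\bf B528}, 355 (1998).\\
W. Bietenholz, F. Hofheinz, J. Nishimura, JHEP {\bf 09}, 009 (2002).
\item T. Eguchi, H. Kawai, Phys.\ Rev.\ Lett.\ {\bf 48}, 1063 (1982).
\item J. Ambj\o rn, A. Dubin, Y. Makeenko, JHEP {\bf 07}, 044 (2004).\\
A. Bassetto, G. De Pol, A. Torrielli, F. Vian, JHEP {\bf 05}, 061 (2005).
\item J. Hoppe, Ph.D. thesis, MIT (1982).\\
V.A. Kazakov, I.K. Kostov, N. Nekrasov, Nucl.\ Phys.\ {\bf B557}, 413 (1999).
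\item M. Gaudin, Nucl.\ Phys.\ {\bf 85}, 545 (1966).
\item J.T. Edwards, D.J. Thouless, J.\ Phys.\ {\bf C4}, 453 (1971).\\
F. Constantinescu, J. Fr\"ohlich, T. Spencer, J.\ Stat.\ Phys.\ {\bf 34}, 571
(1984).
\item J. von Neumann, Math.\ Nachr.\ {\bf 4}, 258 (1951).
\item T. Shirai, Y. Takahashi, J.\ Funct.\ Anal.\ {\bf 205}, 414 (2003).\\
J.B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, Probab.\ Surveys {\bf 3}, 206
(2006).
\item J. Pitman, J.\ Combin.\ Theory {\bf A77}, 279 (1997).
\item N. Minami, Commun.\ Math.\ Phys.\ {\bf 177}, 709 (1996).\\
J.-M. Combes, F. Germinet, A. Klein, J.\ Stat.\ Phys.\ {\bf 135}, 201 (2009).
\item E. Bogomolny, O. Giraud, Phys.\ Rev.\ Lett.\ {\bf 106}, 044101 (2011).
\item See B. Simon, ``Orthogonal Polynomials on the Unit Circle''
(American Mathematical Society, Providence, 2005).
\item A. Goldman, Ann.\ Appl.\ Probab.\ {\bf 20}, 90 (2010).
\end{enumerate}
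\end{document}
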